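# The Price of Quality in Online Set Cover with Rated Subsets

Claude

*Autonomous unpublished manuscript*

Keywords: Online Set Cover, Rating, Online Algorithms, Competitive Analysis, Unconditional Lower Bounds, Private Information Retrieval.

Abstract: In the *Online Set Cover With Rated Subsets* problem (OSC-RS), requests of at most $k$ elements arrive over a known set system of size $N$. A subset cost is paid once per purchase, and a rating cost is paid at every use. We ask how closely a randomized online algorithm, facing an oblivious adversary, can match the rating cost of an offline solution, and how much it must overspend on subsets to do so. We determine this trade-off up to lower-order terms. For $1\le u\le k$, a factor $2^{O(u)}\,\mathrm{polylog}\,N$ on the subset cost allows a factor $\ln(k/u)+3$ on the rating cost. No algorithm, even with unlimited computation, improves the latter by more than an additive $O(1+\ln\ln(3k/u))$. Thus $\ln k$, the threshold for approximating Set Cover in polynomial time, is also an unconditional threshold for online algorithms. When the request size is unrestricted, every constant rating factor forces a subset factor polynomial in $N$. We also show that dynamic set cover on $n$ elements admits no $(1-\varepsilon)\ln n$ approximation with polylogarithmically competitive recourse.

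## 1 INTRODUCTION

A company that serves clients through rated providers has two kinds of expenses. It pays once to contract a provider, and it pays with its reputation whenever a poorly rated provider is sent to a client. The second expense keeps growing with the number of clients. The company may therefore accept many redundant contracts, provided that its quality of service stays close to the best in hindsight.

(Markarian, 2022) modeled this situation as a variant of *Online Set Cover* (Alon et al., 2009), and stated an $O(\log d\log n)$ competitive ratio for $n$ elements, each lying in at most $d$ subsets. Such a ratio multiplies both expenses by the same factor. It leaves open whether good service can be had online at all, and at what price.

In this paper, we determine that price. Offline, the factor $\ln k$ for covering $k$ elements is a purely computational obstacle (Feige, 1998; Dinur and Steurer, 2014), which exhaustive search removes. We show that uncertainty about the future alone produces the same threshold, with the same leading constant.

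## 2 THE PRICE OF QUALITY IN OSC-RS

An instance has $n$ elements and $m$ subsets that cover them, all known in advance. We write $N=m+n$. Subset $S$ has a subset cost $c_S\ge0$ and a rating cost $r_S\ge0$. In step $t$, a request $R_t$ of at most $k$ elements arrives and must be assigned to purchased subsets that cover it. Elements may be requested repeatedly. The algorithm pays $c_S$ when it purchases $S$, and $r_S$ for each request assigned to $S$.

Consider any offline solution. It purchases a collection $X$ and assigns $R_t$ to $X_t\subseteq X$. Its two costs are

$$\mathrm{Sub}=\sum_{S\in X}c_S,\qquad \mathrm{Rat}=\sum_t r(X_t),\quad\text{where } r(X_t)=\sum_{S\in X_t}r_S .$$

An algorithm is *$(\alpha,\beta)$-competitive* if, for every fixed request sequence and every offline solution, its expected total cost is at most

$$\alpha\cdot\mathrm{Sub}+\beta\cdot\mathrm{Rat}.$$

We call $\alpha$ the *subset factor* and $\beta$ the *rating factor*. The usual competitive ratio is the case $\alpha=\beta$. Two-factor guarantees of this form are standard in facility location (Jain et al., 2003).

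### 2.1 Our Contribution

We give an algorithm for each rating factor above 1, together with a nearly matching lower bound. All our lower bounds hold for randomized algorithms with unlimited computation, and they use no complexity assumption.

### 2.2 Relationships with Other Problems

Online Set Cover is the case $k=1$ with zero rating costs. Its lower bounds (Alon et al., 2009; Levin, 2026) show that $\alpha$ must in general be polylogarithmic, but they say nothing about $\beta$. The closest results are the following.

– (Hoppenworth et al., 2026) prove an unconditional $\exp(\Omega(\sqrt{\log n}))$ lower bound for *Online Directed Steiner Network* on $n$ vertices. They hide the offline solution in a random codeword and reveal one fresh symbol per round. Our lower bounds follow this scheme, and Section 7 also uses their list-recovery step.

– (Cygan et al., 2009) trade approximation for exponential running time in offline Set Cover, by solving a small leftover instance exactly. Our algorithm makes a similar trade, with purchases in place of time.

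– (Bhattacharya et al., 2023) maintain an $O(\log n)$-approximate dynamic set cover with $O(\log n\log d)$-competitive recourse. We show that unlimited computation cannot remove the logarithmic approximation.

### 2.3 Competitive Ratios

Let $1\le u\le k$ be integers.

– The factors $\beta=\ln(k/u)+3$ and $\alpha=O(u2^u\log^2N)$ are achievable. So are $\beta=1+\varepsilon$ and $\alpha=O(k2^k\log^2N/\varepsilon)$, for $0<\varepsilon\le1$ (Theorem 1).

– For each constant $c$, if $\alpha\le2^{cu}(\ln N)^c$, then $\beta\ge\ln(k/u)-3\ln\ln(3k/u)-O_c(1)$ (Theorem 2).

– If the request size is unrestricted, each fixed $\beta\ge2$ forces $\alpha\ge N^{\Omega(1/\log\beta)}$ (Theorem 3).

Fix $c\ge2$ and write $\alpha=F(k)(\ln N)^c$. The first two results give the following picture.

| Rating factor $\beta$ | Smallest possible $F(k)$ |
|---|---|
| any constant above 1 | $2^{\Theta(k)}$ |
| $(1-\varepsilon)\ln k$, for fixed $0<\varepsilon<1$ | $\exp(k^{\varepsilon\pm o(1)})$ |
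| $\ln k+3$ | $O(1)$ |

### 2.4 Algorithmic Techniques

The algorithm uses multiplicative updates and randomized rounding (Alon et al., 2006; Alon et al., 2009). As in (Markarian, 2022), a first phase rounds and a second phase repairs. Here, the first phase deliberately leaves about $u$ elements uncovered, and the second covers them at nearly the offline rating cost.

The matching lower bound joins the partition systems of (Feige, 1998) to the two-server private information retrieval scheme of (Dvir and Gopi, 2016). In that scheme, each hidden symbol can be recovered from many disjoint *pairs* of positions. A fresh symbol then decides which pairs of subsets fit together, and earlier purchases almost never do.

## 3 TRANSFORMATION OF A REQUEST

Each subset has a fractional value $x_S$, initially 0, which we regard as prepaid capacity. We transform a request $R$ into the following linear program:

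$$V=\min\Big\{\sum_S(r_Sy_S+c_Sw_S):\ \sum_{S\ni i}y_S\ge1\ \ (i\in R),\quad y_S\le x_S+w_S,\quad y,w\ge0\Big\}.$$

Writing $p(P)=\sum_{i\in P}p_i$, its dual is

$$V=\max\Big\{p(R)-\sum_Sx_Sa_S:\ p(S\cap R)\le r_S+a_S,\quad 0\le a_S\le c_S,\quad p\ge0\Big\}.$$

We choose optimal solutions with $y_S\le1$ and $a_S=\max\{0,\,p(S\cap R)-r_S\}$. By complementary slackness, $a_S=0$ whenever $x_S>1$.

## 4 ONLINE ALGORITHM

We may assume $k\le n$, since replacing $k$ and $u$ by $\min\{k,n\}$ and $\min\{u,n\}$ does not increase $k/u$. Fix $0<\varepsilon\le1$ and set

$$\gamma=\ln\frac ku,\qquad\theta=2^{-u},\qquad L=\lceil\ln(mn^u)\rceil,\qquad\eta=\frac{\varepsilon\theta}{2(L+1)}.$$

The two phases use independent randomness and keep separate accounts. Charging a purchase or an assignment more than once only overestimates the cost.

**Phase 1.** Before the first request, each subset draws an independent uniform threshold $q_S\in[0,1]$. These thresholds are used to round the program of Section 3.

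**Phase 2.** This phase keeps values $z_S$, initially 0, and a *stock* $Y$ of purchased subsets, initially empty. The *price* of $S$ is $r_S$ if $S\in Y$, and $r_S+c_S$ otherwise. Let $f(P)$ be the smallest total price of a cover of $P$.

A *family* is a collection

$$\mathcal F(P,\rho)=\{S:\ P\subseteq S,\ r_S\le\rho\},$$

where $1\le|P|\le u$ and $\rho$ is one of the rating costs. Its weight $z(\mathcal F)$ is the sum of the values of its members. There are at most $mn^u\le e^L$ families.

Algorithm 1: Serving a request $R$.

> **Phase 1.**
>
> – Solve the program of Section 3. Purchase every $S$ with $q_S<\gamma y_S$ and assign $R$ to it.
>
> – For each $S$ with $a_S>0$, increase $x_S$ by $\left(x_S+\frac1{km}\right)a_S/c_S$.
>
> **Phase 2.** Split the uncovered elements of $R$ into as few groups of size at most $u$ as possible. For each group $Q$:
>
> (a) Go through the families $\mathcal F(P,\rho)$ with $P\subseteq Q$. If one has weight at least $\theta$ and no member in $Y$, purchase its member of least subset cost and add it to $Y$.
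>
> (b) Serve $Q$ with a cover of price $f(Q)$, purchasing subsets as needed but leaving $Y$ unchanged.
>
> (c) Compute $b_S=\max\{0,\,f(S\cap Q)-r_S\}$ for all $S$. For each $S$ with $b_S>0$, increase $z_S$ by $\Delta_S=\eta\left(z_S+\frac1m\right)b_S/c_S$. Independently, with probability $\min\{1,L\Delta_S/\theta\}$, purchase $S$ and add it to $Y$.

The solution is always feasible. The values $f(P)$ for $P\subseteq Q$ are found by dynamic programming, so the running time is $2^{O(u)}$ times a polynomial.

## 5 COMPETITIVE ANALYSIS

We fix a request sequence and an offline solution. Both phases rely on the following observation.

**Observation 1.** *Let a value $v$ start at 0 and undergo updates $v\leftarrow v+(v+\delta)s$ with $s\in[0,1]$, each made while $v\le1$. Then the numbers $s$ sum to at most $\log_2(2+2/\delta)$.*

*Proof.* An update multiplies $v+\delta$ by $1+s\ge2^s$. This quantity starts at $\delta$ and never exceeds $2(1+\delta)$. □

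**Phase 1 - Analysis.** Let $c(x)=\sum_Sc_Sx_S$. In step $t$, the value $V_t$ plus the increase in $c(x)$ equals

$$p(R_t)+\frac1{km}\sum_Sa_S\le\Big(1+\frac1k\Big)p(R_t).$$

Since $X_t$ covers $R_t$, dual feasibility gives $p(R_t)\le r(X_t)+\sum_{S\in X}a_S$. By Observation 1, the numbers $a_S$ of a fixed subset sum over time to at most $c_S\log_2(2+2km)$. Hence, for the final values $x$,

$$c(x)+\sum_tV_t\le\Big(1+\frac1k\Big)\big(\mathrm{Rat}+\log_2(2+2km)\,\mathrm{Sub}\big).$$

Request $R_t$ is assigned to $S$ with probability at most $\gamma y_{S,t}$. The probability that $S$ is ever purchased is at most $\gamma\max_ty_{S,t}\le\gamma(x_S+\sum_tw_{S,t})$. So the expected cost of Phase 1 is at most $\gamma(c(x)+\sum_tV_t)$. As $\gamma/k\le1/e$, this is at most

$$(\gamma+1/e)\big(\mathrm{Rat}+\log_2(2+2km)\,\mathrm{Sub}\big).\tag{1}$$

An element $i\in R_t$ stays uncovered with probability at most $\prod_{S\ni i}e^{-\gamma y_{S,t}}\le u/k$. The number $g_t$ of groups in step $t$ therefore satisfies $\mathbb E[g_t]\le2$.

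**Phase 2 - Analysis.** We condition on the thresholds, which fixes all groups. Let $c(z)=\sum_Sc_Sz_S$ and

$$B=\sum_tg_t\,r(X_t)+\frac{\log_2(2+2m)}{\eta}\,\mathrm{Sub}.$$

**Lemma 1.** *In every execution, $\sum_Qf(Q)\le B$ and $c(z)\le2\eta B$.*

*Proof.* Consider a group $Q$ of step $t$. We have $b_S\le f(Q)$. Also $b_S\le c_S$, because $S$ itself covers $S\cap Q$.

Suppose $b_S>0$. Then $\mathcal F(S\cap Q,r_S)$ has no member in $Y$, so after step (a) its weight is below $\theta$. In particular $z_S<1$, and Observation 1 applies. The numbers $b_S$ of a fixed subset thus sum to at most $c_S\log_2(2+2m)/\eta$. The first claim follows by summing

$$f(Q)\le\sum_{S\in X_t}f(S\cap Q)\le r(X_t)+\sum_{S\in X}b_S .$$

Next, fix $P\subseteq Q$ and consider the subsets with $S\cap Q=P$ and $b_S>0$. They all lie in the family defined by $P$ and the largest of their rating costs, so their total weight is below $\theta$. There are at most $2^u$ choices of $P$, which gives $\sum_{S:\,b_S>0}z_S\le1$. Hence step (c) increases $c(z)$ by

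$$\eta\sum_S\Big(z_S+\frac1m\Big)b_S\le2\eta f(Q).$$

Summing over the groups gives the second claim. □

**Lemma 2.** *A fixed family causes a purchase in step (a) at most once, and with probability at most $e^{-L}$.*

*Proof.* After such a purchase, the family has a member in $Y$ forever. Let $M=\exp(Lz(\mathcal F)/\theta)$ while $\mathcal F\cap Y=\emptyset$, and $M=0$ afterwards. Step (c) multiplies $M$ in expectation by

$$\prod_{S\in\mathcal F}e^{L\Delta_S/\theta}\big(1-\min\{1,L\Delta_S/\theta\}\big)\le1,$$

and no other step increases it. So $M$ is a nonnegative supermartingale starting at 1. A purchase requires $M\ge e^L$, and the maximal inequality gives the bound. □

Step (b) costs at most $B$ in total. Step (c) costs at most $2\eta BL/\theta$ in expectation. A purchase in step (a) costs at most $c(z)/\theta\le2\eta B/\theta$, and by Lemma 2 the expected number of these purchases is at most 1. The expected cost of Phase 2 is therefore at most

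$$B+2\eta B(L+1)/\theta=(1+\varepsilon)B.\tag{2}$$

We add (1) and (2), with $\varepsilon=1/4$ and $\mathbb E[g_t]\le2$. The rating factor is at most $\gamma+1/e+5/2<\gamma+3$. In the special case $u=k$, Phase 1 purchases nothing and $g_t\le1$, so (2) alone bounds the cost. We conclude the following.

**Theorem 1.** *For all integers $1\le u\le k$, OSC-RS with requests of at most $k$ elements has a randomized $(\alpha,\beta)$-competitive algorithm with $\alpha=O(u2^u\log^2N)$ and $\beta=\ln(k/u)+3$. For $0<\varepsilon\le1$, it also has one with $\alpha=O(k2^k\log^2N/\varepsilon)$ and $\beta=1+\varepsilon$.*

## 6 MATCHING LOWER BOUND

Fix integers $T\ge3$ and $\lambda\ge1$. Let $D=2^b$ satisfy $\lambda<D\le2\lambda$, and let $W=\lambda D$. The offline solution will serve each request with $D$ subsets. The algorithm will typically need more than $W$ subsets, or else a new purchase.

### 6.1 The Hidden Codeword

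We use the following theorem of (Grolmusz, 2000), in the form used by (Dvir and Gopi, 2016).

**Fact 1.** *There are vectors $\mu_1,\dots,\mu_T,\nu_1,\dots,\nu_T\in\mathbb Z_6^h$, with $h=\exp(O(\sqrt{\log T\log\log T}))$, such that $\langle\mu_t,\nu_t\rangle=0$ and $\langle\mu_t,\nu_i\rangle\in\{1,3,4\}$ for $i\ne t$.*

By appending a coordinate, we assume that every $\mu_t$ ends in 1 and every $\nu_t$ ends in 0. Let $\Gamma$ be a vector space over $\mathbb F_3$ with $T^5\le|\Gamma|<3T^5$. Entries of $\mathbb Z_6$ are read modulo 3 when they multiply members of $\Gamma$. They are read modulo 2 in exponents of $-1$ and when added to binary vectors.

For a message $A\in\Gamma^T$ and $z\in\mathbb F_2^h$, define $E_A(z)=(y_0,\dots,y_h)\in\Gamma^{h+1}$ by

$$y_0=\sum_i(-1)^{\langle z,\nu_i\rangle}A_i,\qquad y_j=\sum_i(-1)^{\langle z,\nu_i\rangle}\nu_{i,j}A_i .$$

For an arbitrary $y\in\Gamma^{h+1}$, define

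$$\varphi_{t,z}(y)=-(-1)^{\langle z,\nu_t\rangle}\Big(y_0-\sum_{j=1}^h\mu_{t,j}y_j\Big).$$

The next identity is a simplified form of the Dvir–Gopi scheme; see also (Ghasemi et al., 2025; Alon et al., 2025).

**Observation 2.** *If $z'=z+\mu_t$, then $\varphi_{t,z}(E_A(z))+\varphi_{t,z'}(E_A(z'))=A_t$.*

*Proof.* With $s_i=\langle\mu_t,\nu_i\rangle$, the left side equals

$$-\sum_i(-1)^{\langle z,\nu_t+\nu_i\rangle}(1-s_i)\big(1+(-1)^{s_i}\big)A_i .$$

If $s_i\in\{1,4\}$, then $1-s_i$ vanishes modulo 3. If $s_i=3$, then $1+(-1)^{s_i}=0$. Only $i=t$ remains, and it contributes $-2A_t=A_t$. □

### 6.2 The Set System

**The Subsets.** A *position* is a tuple $\mathbf z=(z_1,\dots,z_b)\in(\mathbb F_2^h)^b$. There are $K=2^{hb}$ positions. The *corner* $\chi(\mathbf z)\in\{0,1\}^b$ lists the last bits of $z_1,\dots,z_b$.

For each position $\mathbf z$ and each label $\mathbf y=(y^1,\dots,y^b)\in(\Gamma^{h+1})^b$, we create a subset $(\mathbf z,\mathbf y)$ with subset cost $W$ and rating cost 1. It is *true* for $A$ if $y^j=E_A(z_j)$ for all $j$.

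For $t\le T$ and $a\in\Gamma$, the *$(t,a)$-key* of this subset is the vector in $\Gamma^b$ whose $j$-th entry is

$$\varphi_{t,z_j}(y^j)\ \text{ if }\chi(\mathbf z)_j=0,\qquad a-\varphi_{t,z_j}(y^j)\ \text{ if }\chi(\mathbf z)_j=1 .$$

A *$t$-cube* consists of the $D$ positions obtained from one position by adding $\mu_t$ to any selection of its components. The $t$-cubes partition the positions, and each has one position of every corner.

**The Elements.** Let $\mathcal H$ be a list of functions $\Gamma^b\to\{0,1\}^b$ such that a random member takes independent uniform values on any set of at most $W$ keys. Polynomials of degree below $W$ over the smallest binary field with at least $|\Gamma|^b$ members, truncated to $b$ bits, give $|\mathcal H|\le(2|\Gamma|^b)^W$.

For each $t$, each $a\in\Gamma$ and each $t$-cube $C$, we create a *block* of elements $(t,a,C,H)$, one for each $H\in\mathcal H$. Subset $(\mathbf z,\mathbf y)$ contains this element if and only if $\mathbf z\in C$ and $H$ maps its $(t,a)$-key to $\chi(\mathbf z)$.

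Counting subsets and elements gives

$$\ln m=O(bh\log T),\qquad\ln N=O(\lambda^3h\log T).\tag{3}$$

Two subsets are *$(t,a)$-linked* if they lie at different positions of one $t$-cube and have the same $(t,a)$-key.

**Lemma 3.** *Let $C$ be a $t$-cube.*

*(i) The $D$ subsets at $C$ that are true for $A$ cover the block $(t,A_t,C)$.*

*(ii) Any collection of at most $W$ subsets at $C$ with no $(t,a)$-linked pair misses at least a fraction $e^{-\lambda-1}$ of the block $(t,a,C)$.*

*(iii) For uniform $a\in\Gamma$, a fixed collection of at most $T^2$ subsets at $C$ has a $(t,a)$-linked pair with probability at most $1/T$.*

*Proof.* (i) By Observation 2, these subsets share one $(t,A_t)$-key. Every $H$ maps it to the corner of one of them.

(ii) Each key that occurs is attached to a single corner. A random $H$ avoids all these corners with probability at least $(1-1/D)^W\ge e^{-W/(D-1)}\ge e^{-\lambda-1}$.

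(iii) The corners of two different positions of $C$ differ in some entry $j$. For two subsets at these positions, the $j$-th entries of the keys agree for exactly one $a$. There are at most $T^4$ pairs, and $|\Gamma|\ge T^5$. □

### 6.3 The Requests

The adversary draws $A\in\Gamma^T$ uniformly and plays $T$ rounds. In round $t$, it issues one request for each $t$-cube $C$. The request consists of $k$ independent uniform samples from the block $(t,A_t,C)$.

By Lemma 3(i), the true subsets form a solution with $\mathrm{Sub}=WK$ and $\mathrm{Rat}=TK$.

**Lemma 4.** *If $k\ge22\lambda^2e^\lambda\ln T$, then every algorithm that is $(\alpha,\beta)$-competitive on this set system satisfies $\beta\ge\lambda-\lambda^2(2\alpha+3)/T$.*

*Proof.* Fix the random choices of the algorithm, and let $\mathrm{Alg}$ be its cost. For a pair $(t,C)$, call a subset at $C$ *old* if it was purchased before round $t$. The old subsets are independent of $A_t$ and of the samples of round $t$. Call the pair *crowded* if it has more than $T^2$ old subsets. Call it *hard* if no collection of at most $W$ old subsets covers its request.

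Condition on the earlier rounds, and suppose the pair is not crowded. By Lemma 3(iii), two old subsets are $(t,A_t)$-linked with probability at most $1/T$. If none are, Lemma 3(ii) bounds the probability that the pair is not hard by

$$(T^2+1)^W\exp(-ke^{-\lambda-1})\le T^{3W}\,T^{-4W}\le1/T.$$

Here we used $ke^{-\lambda-1}\ge8\lambda^2\ln T\ge4W\ln T$. So each of the $TK/D$ pairs is crowded or hard with probability at least $1-2/T$.

For a hard pair, the algorithm either purchases a subset at $C$ during round $t$, or pays a rating cost above $W$ for the request. These payments are distinct for distinct pairs, so at most $\mathrm{Alg}/W$ pairs are hard. The algorithm makes at most $\mathrm{Alg}/W$ purchases, so each round has at most $\mathrm{Alg}/(WT^2)$ crowded pairs. Therefore,

$$\Big(1+\frac1T\Big)\frac{\mathbb E[\mathrm{Alg}]}W\ge\Big(1-\frac2T\Big)\frac{TK}D,$$

which gives $\mathbb E[\mathrm{Alg}]\ge\lambda(T-3)K$. Averaging over the algorithm's choices, we get $\alpha WK+\beta TK\ge\lambda(T-3)K$. The claim follows from $W\le2\lambda^2$. □

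It remains to choose the parameters. Suppose $\alpha\le2^{cu}(\ln N)^c$. The constants $\kappa_1,\kappa_2\ge1$ below depend only on $c$.

Since $h=T^{o(1)}$, equation (3) gives $(\ln N)^c\le\kappa_1\lambda^{3c}\sqrt T$ for all $T$ and $\lambda$. We take

$$T=\big\lceil(5\kappa_12^{cu}\lambda^{3c+2})^2\big\rceil .$$

Then $\lambda^2(2\alpha+3)\le T$ and $\ln T\le\kappa_2u\lambda$. Finally, we take

$$\lambda=\big\lfloor\ln(k/u)-3\ln\ln(3k/u)-\ln(22\kappa_2)\big\rfloor .$$

If $\lambda\ge1$, then $\lambda\le\ln(3k/u)$ yields $22\lambda^2e^\lambda\ln T\le22\kappa_2u\lambda^3e^\lambda\le k$, and Lemma 4 gives $\beta\ge\lambda-1$. If $\lambda<1$, this inequality is trivial. We have proved the following.

**Theorem 2.** *For every $c\ge1$ there is a constant $\kappa$ with the following property. Let $1\le u\le k$. If a randomized algorithm is $(2^{cu}(\ln N)^c,\beta)$-competitive on all OSC-RS instances with requests of at most $k$ elements, then*

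$$\beta\ge\ln(k/u)-3\ln\ln(3k/u)-\kappa .$$

*This holds even when all subset costs are equal and all rating costs are 1.*

## 7 POLYNOMIAL LOWER BOUND

The instances of Section 6 are very large compared to the subset factor they force. We now show that a constant rating factor forces a subset factor polynomial in $N$. The idea is that a subset with no subset cost is still limited by its rating cost. Such subsets can carry a new proof for each request, showing that the purchased subsets contain a suitable codeword.

We need two known results. The first is the existence of PCPs of proximity (Ben-Sasson et al., 2006; Dinur and Reingold, 2006).

**Fact 2.** *There are constants $s_0$ and $\varepsilon_0>0$ with the following property. Every satisfiable Boolean circuit has a polynomial-size list of constraints, each on at most $s_0$ of its input bits and some auxiliary bits. Every accepted input extends to an assignment that satisfies all constraints. If an assignment violates less than a fraction $\varepsilon_0$ of them, its input part is within relative distance $1/100$ of an accepted input.*

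The second is parallel repetition (Raz, 1998), in the form of (Dinur and Steurer, 2014). A two-prover game is a *projection game* if, given the questions and the first prover's answer, at most one answer of the second prover is accepted.

**Fact 3.** *If a projection game has value at most $1-\varepsilon$, its $\ell$-fold repetition has value at most $(1-\varepsilon^2/16)^\ell$.*

Fix integers $\beta\ge2$ and $T\ge2^\beta$, and a power of two $q$ with $32T^2<q\le64T^2$. A *polynomial* now means one of degree below $T$ over $\mathbb F_q$, with coefficients numbered $1,\dots,T$. The *points* of a polynomial $g$ are the pairs $(i,g(i))$. Its *word* consists of $q$ segments, where segment $i$ is the $q$-bit Hadamard encoding of $g(i)$. Distinct Hadamard codewords differ in half of their bits.

### 7.1 The Game

For $t\le T$ and $a\in\mathbb F_q$, a circuit of size $\mathrm{poly}(q)$ accepts exactly the words of the polynomials with $t$-th coefficient $a$. We apply Fact 2 to it. For $Z\subseteq\mathbb F_q^2$, the projection game $G_{t,a}(Z)$ is as follows.

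– The first prover receives a uniform constraint $\psi$ and a uniform segment $i$. It must assign their bits so that $\psi$ holds and the segment encodes some $\sigma\in\mathbb F_q$.

– The second prover is asked for one bit. With probability $1/2$ this is a uniform bit of $\psi$, and otherwise a uniform bit of segment $i$.

– The provers win if they agree on this bit and $(i,\sigma)\in Z$.

The questions and the permitted answers do not depend on $Z$. Let $\varepsilon_1=\min\{\varepsilon_0/(2s_0),1/20\}$.

**Lemma 5.** *If $G_{t,a}(Z)$ has value above $1-\varepsilon_1$, then some polynomial with $t$-th coefficient $a$ has at least $q/2$ points in $Z$.*

*Proof.* The second prover's strategy is an assignment. A constraint that it violates leads to a loss with conditional probability at least $1/(2s_0)$. So it violates less than a fraction $\varepsilon_0$ of the constraints. Its input part is therefore within $1/100$ of the word of some $g$ with $t$-th coefficient $a$.

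On a uniform bit of segment $i$, the first prover then differs from this word with probability at most $2\varepsilon_1+1/100$. Hence $\sigma\ne g(i)$ with probability at most $4\varepsilon_1+1/50$. Also, $(i,\sigma)\notin Z$ with probability at most $\varepsilon_1$. Thus $(i,g(i))\in Z$ for at least half of all $i$. □

### 7.2 The Set System

Set $\Lambda=8\beta$. Choose $\ell=O(\log\beta)$ such that, with $W=2\ell\Lambda$, we have $(1-\varepsilon_1^2/16)^\ell<1/(2W^2)$. Questions and answers now refer to the $\ell$-fold repeated game. The construction adapts the reduction of (Lund and Yannakakis, 1994).

**The Subsets.** Each $(i,\sigma)\in\mathbb F_q^2$ gives a *point subset*, with subset cost $4\Lambda/q$ and rating cost $1/q$. For each $(t,a)$, each prover, each question and each permitted answer, there is an *answer subset*. Its subset cost is 0, and its rating cost is the probability of the question.

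**The Elements.** An *item* is either a member of $\mathbb F_q^2$ or a string in $\{0,1\}^\ell$, viewed as an answer of the second prover. Let $\mathcal H$ be a list of binary functions on the items that realizes every pattern on every set of at most $W$ items. By a union bound, $2^{O(W)}\log q$ random functions suffice.

We create an element $(t,a,\omega,H)$ for each question pair $\omega$ of the game for $(t,a)$ and each $H\in\mathcal H$. The subsets *relevant* to $\omega$ are the answer subsets of its two questions and the point subsets of its $\ell$ segments. Only relevant subsets can contain the element, according to the following rules.

– A point subset or a second-prover subset contains it if $H$ is 1 on the corresponding item.

– A first-prover answer *names* its $\ell$ points and the unique second-prover answer that agrees with it. Its subset contains the element if $H$ is 0 on all named items.

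Let $R_{t,a}$ be the set of all elements $(t,a,\omega,H)$. Since $2^W\le T^{16\ell}$, we have $N\le T^{O(\log\beta)}$.

If $g$ has $t$-th coefficient $a$, extend its word to a satisfying assignment. The points of $g$ and the answers read from this assignment cover $R_{t,a}$, at rating cost 3.

**Lemma 6.** *Every cover of $R_{t,a}$ of rating cost at most $\Lambda$ includes at least $q/2$ points of some polynomial with $t$-th coefficient $a$.*

*Proof.* Let $Z$ be the set of points in the cover. A subset is relevant to a random $\omega$ with probability at most $\ell$ times its rating cost. So, with probability at least $1/2$, the cover has at most $W$ relevant subsets.

For such an $\omega$, we claim that some relevant first-prover subset of the cover has all its named items among the relevant subsets of the cover. Suppose not. Prescribe $H=0$ on the items of the relevant point and second-prover subsets of the cover. Prescribe $H=1$ on one missing item for each of its relevant first-prover subsets. This is a consistent pattern on at most $W$ items, and it yields an uncovered element, a contradiction.

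Let each prover choose uniformly among the answers that the cover offers for its question, if there are any. By the claim, they win the repeated game for $Z$ with probability at least $1/(2W^2)$. Fact 3 and Lemma 5 complete the proof. □

### 7.3 The Requests

The adversary draws a uniform polynomial with coefficients $A_1,\dots,A_T$, and requests $R_{t,A_t}$ in step $t$. The offline solution described above has $\mathrm{Sub}=4\Lambda$ and $\mathrm{Rat}=3T$.

Let $Y$ be the set of points purchased before step $t$, and suppose $|Y|\le Tq$. Two polynomials share fewer than $T$ points. Hence fewer than $8T$ polynomials have at least $q/4$ points in $Y$, since $8T$ of them would occupy at least $2Tq-32T^3>Tq$ points of $Y$.

With probability at least $1-8T/q\ge3/4$, none of these polynomials has $t$-th coefficient $A_t$. By Lemma 6, the algorithm then pays a rating cost above $\Lambda$ or purchases at least $q/4$ new points. Either way, step $t$ costs at least $\Lambda$.

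Call a step *bad* if it costs at least $\Lambda$ or begins with $|Y|>Tq$. Each step is bad with probability at least $3/4$. If $|Y|>Tq$ ever holds, the total cost exceeds $4\Lambda T$. So the total cost is always at least $\Lambda$ times the number of bad steps, and its expectation is at least $6\beta T$. Competitiveness gives $6\beta T\le32\beta\alpha+3\beta T$, which proves the following.

**Theorem 3.** *For all integers $\beta\ge2$ and $T\ge2^\beta$, there is a set system with $N\le T^{O(\log\beta)}$ on which every randomized $(\alpha,\beta)$-competitive algorithm for requests of unrestricted size has $\alpha\ge3T/32$.*

## 8 DYNAMIC SET COVER

In *Dynamic Set Cover*, the elements of a known system of unit-cost subsets are activated and deactivated one at a time. The algorithm maintains a cover of the active elements. Its *recourse* is the number of times it adds or removes a subset.

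Fix $c\ge1$ and $0<\varepsilon<1$. We take the system of Section 6 with $T$ large and $\lambda=\lceil T^{1/(c+3)}\rceil$, and modify it as follows.

– We shrink each block to $\lceil e^{\lambda+1}W\ln(m+1)\rceil+1$ sampled elements. By Lemma 3(ii) and a union bound, we can fix the samples so that every cover of a block by at most $W$ subsets at its cube has a linked pair.

– For each position, we add a *guard* element that lies in exactly the subsets at that position.

– If needed, we add elements that are never activated, so that $n\ge e^\lambda$.

By (3), $\ln m=T^{o(1)}$. Hence $\ln n=(1+o(1))\lambda$ and $m\le n$.

The adversary activates all guards. For $t=1,\dots,T$, it then activates all blocks $(t,A_t,C)$ and deactivates them again. Adding each true subset when its guard arrives keeps a minimum cover throughout, with recourse $K$.

Consider an algorithm whose cover has expected size at most $(1-\varepsilon)\ln n$ times the minimum at every step. For large $T$, this size is at most $(\lambda-1)K$. When all blocks of round $t$ are active, an expected fraction of at least $1/\lambda$ of the cubes therefore hold at most $W$ subsets. Each of these cubes holds a $(t,A_t)$-linked pair.

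At the start of the round, an expected fraction of at most $W/T^2\le1/T$ of the cubes held more than $T^2$ subsets. By Lemma 3(iii), each other cube held a $(t,A_t)$-linked pair with probability at most $1/T$. So the expected recourse in the round is at least

$$\Big(\frac1\lambda-\frac2T\Big)\frac KD\ge\frac K{4\lambda^2}.$$

Over $T$ rounds this is $\Omega(\lambda^{c+1})K$, which exceeds $(\ln n)^cK$ for large $T$.

**Theorem 4.** *For all $c\ge1$ and $0<\varepsilon<1$, there are arbitrarily large set systems with $m\le n$ on which the following holds. Every randomized online algorithm that maintains a $(1-\varepsilon)\ln n$ approximation in expectation has, on some fixed update sequence, expected recourse more than $(\ln n)^c$ times that of an offline solution that always keeps a minimum cover.*

## 9 CONCLUDING THOUGHTS

We have determined, up to lower-order terms, how much an online algorithm must overspend on subsets to reach a given quality of service. A rating factor of $\ln k+3$ needs only a polylogarithmic subset factor, whereas improving it by a constant fraction needs a factor exponential in a power of $k$.

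Two gaps remain. The first is the additive $O(\ln\ln(3k/u))$ term between Theorems 1 and 2. The second concerns the dependence on $N$. Just below the threshold, our instances force a subset factor that is only slightly more than polylogarithmic in $N$, while Theorem 3 gives a polynomial bound only for constant $\beta$. We do not know whether $\beta=(1-\varepsilon)\ln k$ already forces $\alpha=N^{\Omega(1)}$.
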